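# When Implicit Averaging Improves Stationarity: Exact Nonconvex Rates for Schedule-Free SGD with Constant Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-Free SGD (SF-SGD) computes gradients at points $y_t$ and returns their weighted average $x_t$. For a constant averaging coefficient, the existing nonconvex bounds at these two points differ by a factor of two, which does not decide whether averaging helps. We determine the worst-case rates at both points for every fixed momentum parameter $\beta<1$. Suppose that the Hessian is $\nu$-Hölder, the noise has a bounded $q$-th moment, and the error is the time-averaged $L^p$ norm of the gradient, with $1\le p\le2$. With optimally tuned constant parameters, reaching error $\varepsilon$ takes $\Theta(\varepsilon^{-4})$ samples at $y_t$ and $\Theta(\varepsilon^{-\alpha})$ samples at $x_t$, where
$$\alpha=\max\Big\{3+\frac1{1+\nu},\ \ 2+\frac2{q-1},\ \ 3+\frac p2\Big\}.$$
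Implicit averaging therefore gives a polynomial gain exactly when $\nu>0$, $q>2$, and $p<2$. For a Lipschitz Hessian and the mean gradient norm, the complexity is $\Theta(\varepsilon^{-7/2})$ exactly when $q\ge7/3$. The bounds are dimension-free, have no logarithmic factors, and require no change to the algorithm.

## 1 Introduction

SF-SGD (Defazio et al., 2024) replaces learning-rate decay by an average that feeds back into the gradient location. We study its version with a constant averaging coefficient.

**Algorithm 1** (SF-SGD). Given $x_0=z_0$, $\eta>0$, $\beta\in[0,1]$, $c\in(0,1]$, and batch sizes $b_t$, compute for $t=0,\dots,T-1$
$$y_t=(1-\beta)z_t+\beta x_t,\qquad z_{t+1}=z_t-\eta\nabla f_{B_t}(y_t),\qquad x_{t+1}=(1-c)x_t+cz_{t+1}.$$

Throughout, put
$$a:=1-\beta+\beta c,\qquad \gamma:=a\eta,\qquad \theta:=c/a\in[c,1].$$
The evaluation point is an exponential average of the gradient locations (Morwani et al., 2024; Song et al., 2025):
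$$x_t=(1-\theta)x_{t-1}+\theta y_t.\tag{1}$$

For an $L$-smooth objective with initial gap $F_0$, noise variance $\sigma^2$, and sufficiently small $\eta$, Anonymous (2026, Theorem 1) obtains
$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2F_0}{c\eta T}+\frac{\sigma^2}T\sum_{t<T}\frac1{b_t},\tag{2}$$
and twice this bound at $y_t$. Both give a sample complexity of $O(\varepsilon^{-4})$. That paper leaves open a direct characterization of when averaging improves stationarity. We give one in the worst-case sense, by strengthening (2) and proving matching lower bounds at both points.

### 1.1 Previous Works

Table 1 lists the closest guarantees.

**Table 1.** Samples needed for gradient norm $\varepsilon$. Smoothness and finite variance are not listed.

| Reference | Method | Further assumptions | Point | Complexity |
|---|---|---|---|---|
| Anonymous (2026) | SF-SGD, constant $c$ | None | $x_t$, $y_t$ | $O(\varepsilon^{-4})$ |
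| Chae & Kim (2026) | SF-SGD, $c_t\asymp1/t$ | None | $y_t$ | $O(\varepsilon^{-4})$ |
| Ahn et al. (2025) | SF-SGD, random $\beta_t$ | Lipschitz Hessian, bounded gradients | A further average of $y_t$ | $O(\varepsilon^{-7/2})$ |
| Fang et al. (2019) | SGD with a stopping rule | Lipschitz Hessian, sub-Gaussian dispersive noise | Adaptively chosen average | $\tilde O(\varepsilon^{-7/2})$ |
| This paper | Algorithm 1 | $\nu$-Hölder Hessian, $q$ noise moments | $x_t$ | $\Theta(\varepsilon^{-\alpha})$ |
| This paper | Algorithm 1 | Same | $y_t$ | $\Theta(\varepsilon^{-4})$ |

**Objective Function.** The direct nonconvex analyses of SF-SGD (Brown et al., 2025; Chae & Kim, 2026; Anonymous, 2026) assume only a Lipschitz gradient. For SGD on that class, Drori & Shamir (2020) prove that averaging cannot beat $\varepsilon^{-4}$. They also prove this lower bound for unaveraged SGD on quadratics. Hu et al. (2026) give an example in which exponential averaging retains a bias. We quantify the worst-case effect of nonlinearity through the modulus of continuity of the Hessian.

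**Parameters $\beta$ and $c$.** Ahn et al. (2025) resample $\beta_t$ from an interval that shrinks to $1$ with the target accuracy. We allow any fixed $\beta<1$, such as $0.9$. For $\beta<1$, the conditions for (2) force $\eta<c/(2L)$. We allow every $\eta\le1/L$, and the faster rates are attained with $\eta L\gg c$.

**Convergence Rate.** The exponent $7/2$ is known for other methods. Fang et al. (2019) attain it, up to logarithms, even for second-order stationarity. Normalized momentum with gradient transport attains it under finite variance alone (Cutkosky & Mehta, 2020). Our lower bounds, including the threshold $7/3$, are statements about Algorithm 1.

**Proof Techniques.** Our Lyapunov function has the form used by Chae & Kim (2026). We evaluate it on a corrected sequence, in the spirit of perturbed-iterate analysis (Mania et al., 2017). Splitting directions by the sign of a frozen Hessian follows Fang et al. (2019). Deducing stationarity from a small average gradient and a small spread follows Cutkosky et al. (2023) and Ahn et al. (2025). The lower bounds borrow orthogonal noise from Drori & Shamir (2020), and a rare jump onto a long slope from Fatkhullin et al. (2025). The main new ingredient of the upper bound is a correction whose damping adapts to the variation of the Hessian. It removes the need for stopping rules and concentration inequalities.

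### 1.2 Contributions

1. We prove a bound at $x_t$ whose noise terms depend on the variation of the Hessian instead of its size (Theorem 1(ii)). Under the assumptions of (2), the same argument multiplies that bound by $O(\theta)$ (Theorem 1(i)).
2. We determine the optimally tuned worst-case rates at $x_t$ and $y_t$ for all $(\nu,q,p)$ (Theorem 2). This gives a polynomial separation between the two points.
3. We show that each of $\nu>0$, $q>2$, and $p<2$ is necessary for the separation. In particular, the time-averaged squared gradient norm, which the proof of (2) controls, has the same optimal worst-case order at both points.

## 2 Problem Setting and Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. The mini-batch gradient $\nabla f_{B_t}$ is the mean of $b_t$ fresh independent stochastic gradients $\nabla f_\xi$.

**Assumption 1.** The function $f$ is $L$-smooth and $F_0:=f(x_0)-\inf f<\infty$. For some $\sigma>0$ and all $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

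**Assumption 2.** The function $f$ is $C^2$, and $\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\omega(\|x-y\|)$ for a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,2L]$.

Every $L$-smooth $C^2$ function satisfies Assumption 2 with $\omega\equiv2L$.

Let $\mathbb E_t$ denote expectation conditional on the batches before step $t$. A sequence is *adapted* if its $t$-th term is determined by those batches. Write
$$\zeta_t:=\nabla f_{B_t}(y_t)-\nabla f(y_t),\qquad s^2:=\frac{\sigma^2}T\sum_{t<T}\frac1{b_t},\qquad [\![X]\!]_p:=\Big(\frac1T\sum_{t<T}\mathbb E\|X_t\|^p\Big)^{1/p},$$
and $[\![X]\!]:=[\![X]\!]_2$. Thus $[\![\nabla f(x)]\!]_p$ is the $L^p$ error of a uniformly chosen evaluation point. It bounds the minimum over $t$ from above. The symbols $\lesssim$ and $\lesssim_\beta$ hide absolute constants and constants depending only on $\beta$, respectively.

Under Assumption 2 with a constant batch size $b$, we have $s^2=\sigma^2/b$. Let $\zeta(y)$ be the mini-batch noise at $y$, and set
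$$r:=\frac{\gamma s}{\sqrt\theta},\qquad \tau:=\sup_y\mathbb E\big[\|\zeta(y)\|^2\omega(\gamma\|\zeta(y)\|)\big],\qquad \Gamma^2:=\theta s^2+r^2\omega(r)^2+\gamma\tau.$$
Since $\tau\le2Ls^2$, these quantities are finite without further moment assumptions.

## 3 Main Result

A *correction* is an adapted, square-integrable sequence $m_t$ with $m_0=0$ and
$$m_{t+1}-\mathbb E_tm_{t+1}=-\gamma\Pi_t\zeta_t$$
for adapted orthogonal projections $\Pi_t$. Given a correction, define $\tilde v_0:=0$ and
$$u_t:=y_t-m_t,\qquad d_t:=\mathbb E_tu_{t+1}-u_t,\qquad \tilde v_{t+1}:=(1-\theta)\tilde v_t+\theta(u_{t+1}-u_t).$$
Define the gradient error $e_t$ by the second identity in
$$u_{t+1}=u_t+d_t-\gamma(I-\Pi_t)\zeta_t,\qquad d_t=(1-a)\tilde v_t-\gamma(\nabla f(u_t)+e_t).\tag{3}$$
Our Lyapunov function and its dissipation are
$$V_t:=f(u_t)+\frac{1-a}{2\theta\gamma}\|\tilde v_t\|^2,\qquad D_t:=\frac{a\|d_t\|^2+(1-a)\|d_t-\tilde v_t\|^2}{\gamma^2}.$$
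The remaining noise changes the objective by $Q_t:=\mathbb E_tf(u_{t+1})-f(u_t+d_t)$. Put $Y^2:=\frac1T\sum_{t<T}\mathbb ED_t$ and $\bar Q:=\frac1T\sum_{t<T}\mathbb EQ_t$.

The descent lemma is proved in Appendix A.2.

**Lemma 1.** Under Assumption 1 with $\eta\le1/L$, every correction satisfies $\|\nabla f(u_t)+e_t\|^2\le D_t$ and
$$\frac{Y^2}4\le\frac{F_0}{\gamma T}+\frac{\theta s^2}2+\frac{[\![e]\!]^2}a+\frac{\bar Q}\gamma.$$

The zero correction gives $\bar Q/\gamma\le\gamma Ls^2/2$. The next proposition, proved in Appendix A.3, removes this term.

**Proposition 1.** Under Assumptions 1 and 2, with $\eta\le1/L$ and a constant batch size, there is a correction such that $\mathbb E\|m_t\|^2\le8r^2$ for all $t$ and
$$\max\big\{[\![e]\!]^2,\ \bar Q/\gamma\big\}\lesssim\Gamma^2+\Gamma Y/\sqrt a.$$

Together they yield the convergence theorem, proved in Appendix A.4.

**Theorem 1** (Convergence of SF-SGD). Let Assumption 1 hold, and let $\beta\in[0,1]$, $c\in(0,1]$, and $0<\eta\le1/L$.

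(i) For arbitrary batch sizes, put $\mathcal E_0:=F_0/(\gamma T)+(\theta+\gamma L)s^2$. Then
$$[\![\nabla f(y)]\!]^2\lesssim\mathcal E_0,\qquad [\![\nabla f(x)]\!]^2\lesssim\Big(1+(1-\theta)\frac{L^2\eta\gamma}{\theta^2}\Big)\mathcal E_0.$$

(ii) Suppose also that Assumption 2 holds and the batch size is constant. Put
$$\mathcal E:=\frac{F_0}{\gamma T}+\frac{\Gamma^2}{a^3},\qquad R:=\frac{\sqrt{\eta\gamma\mathcal E}}\theta.$$
Then
$$[\![\nabla f(x)]\!]_1\lesssim\sqrt{\mathcal E}+R\,\omega(R)+\frac{\sqrt{LF_0}}{\theta T}.$$
If $\omega(u)\le\rho u^\nu$ with $\nu\in[0,1]$, then for every $1\le p\le2/(1+\nu)$,
$$[\![\nabla f(x)]\!]_p\lesssim\sqrt{\mathcal E}+\rho R^{1+\nu}+\frac{\sqrt{LF_0}}{(\theta T)^{1/p}}.$$

The conditions for (2) imply either $\eta<c/(2L)$, or $\beta=1$ and $\eta<1/(2L)$. In both cases the bounds in (i) are $O(F_0/(\gamma T)+\theta s^2)$. Since $\gamma\theta=c\eta$, this is $O(\theta)$ times the right side of (2). The triangle inequality gives the same bound for $[\![\nabla f(x)-\nabla f(y)]\!]^2$.

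Part (ii) improves the exponent. For $\nu\in[0,1]$ and $q\in[2,\infty]$, let $\mathcal P(\nu,q)$ consist of the problems, in any dimension, such that:

- Assumption 1 holds with $L=\sigma=1$ and $F_0\le1$;
- at every point, the single-sample noise has $L^q$ norm at most $1$;
- if $\nu>0$, the Hessian is $\nu$-Hölder with constant $1$.

For a budget of $N$ samples and a constant batch size $b$, take $T=\lfloor N/b\rfloor$. Define
$$\operatorname{Err}_x(N):=\inf_{\eta,c\in(0,1],\ 1\le b\le N}\ \sup_{\mathcal P(\nu,q)}[\![\nabla f(x)]\!]_p,$$
and define $\operatorname{Err}_y(N)$ in the same way. The following result is proved in Appendices A.5 and A.6.

**Theorem 2** (Exact rates at both points). Let $\beta\in[0,1)$, $\nu\in[0,1]$, $q\in[2,\infty]$, and $p\in[1,2]$. For all $N\ge1$, with constants depending only on $\beta$,
$$\operatorname{Err}_y(N)\asymp N^{-1/4},\qquad \operatorname{Err}_x(N)\asymp N^{-1/\alpha},\qquad \alpha=\max\Big\{3+\frac1{1+\nu},\ 2+\frac2{q-1},\ 3+\frac p2\Big\}.$$
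The rate at $x_t$ is attained by $b=1$, $c=N^{-2/\alpha}$, and $\eta=N^{2/\alpha-1}$. The lower bound at $y_t$ also holds for $\min_{t<T}\mathbb E\|\nabla f(y_t)\|$.

For a Lipschitz Hessian and $p=1$, the rates are as follows.

| Noise moment | Error at $x_t$ | Error at $y_t$ |
|---|---|---|
| $q=2$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $2<q<7/3$ | $N^{-(q-1)/(2q)}$ | $N^{-1/4}$ |
| $q\ge7/3$ | $N^{-2/7}$ | $N^{-1/4}$ |

**What does averaging remove?** Informally, noise makes $y_t$ fluctuate in directions of positive curvature, and these fluctuations largely cancel in $x_t$. Three effects survive, one for each term of $\alpha$. The gradient at an average differs from the average gradient. A rare large sample can raise the objective and start a long descent. Finally, a curved trajectory can keep its average in a region of large gradient for a small fraction of the run, which larger values of $p$ penalize more heavily.

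## 4 Conclusion and Future Work

For every fixed $\beta<1$, constant averaging improves the optimally tuned worst-case rate precisely when $\nu>0$, $q>2$, and $p<2$, and Theorem 2 gives the size of the improvement. Our choices of $\eta$ and $c$ depend on the budget, and we have not optimized the dependence on $1-\beta$. It would be useful to know whether one horizon-independent parameter sequence attains the same exponents.

## A Proofs

### A.1 Useful Lemmas

Put $x_{-1}:=x_0$, $v_t:=x_t-x_{t-1}$, and $g_t:=\nabla f(y_t)+\zeta_t$. Define the filter
$$(\mathcal AX)_t:=\theta\sum_{i=0}^t(1-\theta)^{t-i}X_i.$$
Under Assumption 1, all iterates have finite second moments, by induction.

**Lemma 2.**

(i) $y_{t+1}-y_t=(1-a)v_t-\gamma g_t$.

(ii) $v_t=\theta(y_t-x_{t-1})$ and $v_{t+1}=(1-\theta)v_t+\theta(y_{t+1}-y_t)$.

(iii) $[\![\mathcal AX]\!]\le[\![X]\!]$. For a martingale difference sequence, $[\![\mathcal AX]\!]^2\le\theta[\![X]\!]^2$.

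*Proof.* The identities $v_{t+1}=c(z_{t+1}-x_t)$ and $c(z_t-x_t)=(1-c)v_t$ give $v_{t+1}=(1-c)v_t-c\eta g_t$. Substituting into $y_{t+1}-y_t=\beta v_{t+1}-(1-\beta)\eta g_t$ proves (i).

Next, $y_t-x_{t-1}=(1-\beta)v_t/c+\beta v_t=v_t/\theta$. Taking differences completes (ii).

The first claim in (iii) follows from Jensen's inequality and summation over $t$. The second follows from orthogonality and $\theta^2\sum_{k\ge0}(1-\theta)^{2k}\le\theta$. ∎

Concavity and nonnegativity imply that $\omega$ is subadditive and that $\omega(u)/u$ is nonincreasing. For $u'\ge u>0$ and $\lambda\ge0$, we also have
$$\omega(\lambda)\le\omega(u)\Big(1+\frac\lambda u\Big),\qquad \omega(u'+\lambda)-\omega(u')\le\lambda\frac{\omega(u)}u.\tag{4}$$
For a vector $n$ and $\ell\ge0$, define
$$\Psi(n,\ell):=\int_0^{\|n\|}u\,\omega(u+\ell)\,du.$$

**Lemma 3.**

(i) $\Psi(n,\ell)\ge\frac13\|n\|^2\omega(\|n\|+\ell)$.

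(ii) If $\|n'\|\le\lambda\|n\|$ with $\lambda\in[0,1]$, then $\Psi(n',\ell)\le\lambda\Psi(n,\ell)$.

(iii) $\Psi(n,\ell+\mu)\le\Psi(n,\ell)+\mu\|n\|\omega(\|n\|)$ for $\mu\ge0$.

(iv) For a centered square-integrable vector $X$,
$$\mathbb E\Psi(n+X,\ell)\le\Psi(n,\ell)+\omega(\ell+\|n\|)\,\mathbb E\|X\|^2+\mathbb E\big[\|X\|^2\omega(\|X\|)\big].$$

*Proof.* For (i), use $\omega(u+\ell)\ge(u/\|n\|)\omega(\|n\|+\ell)$ in the integral. Claim (ii) holds because $\Psi$ is convex and nondecreasing in $\|n\|$ and vanishes at zero. Claim (iii) follows by applying (4) in the integral.

For (iv), note that $\nabla_n\Psi=\omega(\|n\|+\ell)n$. If $\|n'\|\le\|n''\|\le M$, then (4) gives
$$\|\nabla_n\Psi(n'',\ell)-\nabla_n\Psi(n',\ell)\|\le\big(\omega(M+\ell)+\omega(\|n'\|)\big)\|n''-n'\|\le2\omega(M+\ell)\|n''-n'\|.$$
The first-order Taylor remainder is therefore at most $\|X\|^2\omega(\ell+\|n\|+\|X\|)$. Use subadditivity and take expectations. ∎

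By (1), $x_t=\sum_{i\le t}W_{i,t}y_i$, with probability weights $W_{0,t}=(1-\theta)^t$ and $W_{i,t}=\theta(1-\theta)^{t-i}$ for $i\ge1$. Define the spread $S_t\ge0$ by
$$S_t^2:=\sum_{i\le t}W_{i,t}\|y_i-x_t\|^2.$$

**Lemma 4.** Let a correction satisfy $\mathbb E\|m_t\|^2\le M^2$ for all $t$, and put $Z:=Y+\sqrt\theta\,s+\theta M/\gamma$. Then $k_t:=v_t-\tilde v_t$ satisfies $\mathbb E\|k_t\|^2\le4\theta^2M^2$, and
$$[\![\mathcal A\nabla f(y)]\!]\lesssim Z,\qquad [\![S]\!]^2\lesssim(1-\theta)\frac{\eta\gamma}{\theta^2}Z^2.$$

*Proof.* Write $\Delta m_t=m_{t+1}-m_t$. Lemma 2(ii) and $m_0=0$ give
$$k_{t+1}=(\mathcal A\Delta m)_t=\theta\big(m_{t+1}-(\mathcal Am)_t\big),$$
which proves the bound on $k_t$.

By (3), $\gamma(\nabla f(u_t)+e_t)=(1-a)(\tilde v_t-d_t)-ad_t$. Convexity of the squared norm gives
$$\|\nabla f(u_t)+e_t\|^2\le D_t.\tag{5}$$
Comparing (3) with Lemma 2(i), we obtain
$$\nabla f(y_t)=\nabla f(u_t)+e_t-\Pi_t\zeta_t+\frac{(1-a)k_t-\Delta m_t}\gamma.$$
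Apply $\mathcal A$, and use (5), Lemma 2(iii), and $(\mathcal A\Delta m)_t=k_{t+1}$. This proves $[\![\mathcal A\nabla f(y)]\!]\lesssim Z$.

Similarly,
$$v_{t+1}=(\mathcal Ad)_t-\gamma\big(\mathcal A(I-\Pi)\zeta\big)_t+k_{t+1}.$$
Since $[\![d]\!]^2\le\gamma^2Y^2/a=\eta\gamma Y^2$ and $\gamma\le\eta$, we get $[\![v]\!]^2\lesssim\eta\gamma Z^2$. The variance formula for a mixture gives $S_0=0$ and
$$S_t^2=(1-\theta)S_{t-1}^2+\theta(1-\theta)\|y_t-x_{t-1}\|^2=(1-\theta)S_{t-1}^2+\frac{1-\theta}\theta\|v_t\|^2.$$
Summing yields $[\![S]\!]^2\le(1-\theta)[\![v]\!]^2/\theta^2$. ∎

### A.2 Proof of Lemma 1

The first claim is (5). Smoothness and (3) give
$$\mathbb E_tf(u_{t+1})-f(u_t)\le\frac{(1-a)\langle\tilde v_t,d_t\rangle-\|d_t\|^2}\gamma-\langle e_t,d_t\rangle+\frac L2\|d_t\|^2+Q_t.$$
Since the noise is centered, convexity gives
$$\mathbb E_t\|\tilde v_{t+1}\|^2\le(1-\theta)\|\tilde v_t\|^2+\theta\|d_t\|^2+\theta^2\gamma^2\sigma^2/b_t.$$
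Combining these inequalities,
$$\mathbb E_tV_{t+1}-V_t\le-\frac{1-a}{2\gamma}\|d_t-\tilde v_t\|^2-\Big(\frac a\gamma-\frac L2\Big)\|d_t\|^2-\langle e_t,d_t\rangle+\frac{\theta\gamma\sigma^2}{2b_t}+Q_t.$$
Now $L\le1/\eta=a/\gamma$ and $-\langle e_t,d_t\rangle\le\frac a{4\gamma}\|d_t\|^2+\frac\gamma a\|e_t\|^2$. Hence
$$\mathbb E_tV_{t+1}-V_t\le-\frac\gamma4D_t+\frac\gamma a\|e_t\|^2+\frac{\theta\gamma\sigma^2}{2b_t}+Q_t.$$
Sum over $t<T$, use $V_0=f(x_0)$ and $V_T\ge\inf f$, and divide by $\gamma T$. ∎

### A.3 Proof of Proposition 1

**Step 1: construction.** Let $K:=\lceil1/\theta\rceil\le2/\theta$ and $I_j:=\{jK,\dots,(j+1)K-1\}$ for $j\ge0$. Write $j(t)$ for the block containing $t$. Call $j$ *active* at $t$ if $t\in I_j\cup I_{j+1}$. Sums over block indices at time $t$ run over the active indices, of which there are at most two.

Each block has a vector $n_t^j$ that collects noise during $I_j$ and is faded out during $I_{j+1}$. Its weight $\chi_t^j$ equals $1$ for $t\le(j+1)K$ and decreases linearly to $0$ at $t=(j+2)K$. Starting from $n^j_{jK}=0$, define recursively
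$$w_t:=y_t-\sum_j\chi_t^jn_t^j,\qquad \mu_t:=\|w_{t+1}-w_t\|,\qquad \ell_t^j:=\sum_{i=jK}^{t-1}\mu_i,\qquad \delta_t^j:=\omega(\ell_t^j+\|n_t^j\|).$$
Let $H_j:=\nabla^2f(w_{jK})$, and let $P_j$ project onto the span of its eigenvectors with positive eigenvalues. The update is
$$\hat n_t^j:=\Big(1-\frac{\gamma\delta_t^j}2\Big)(I-\gamma H_jP_j)n_t^j,\qquad n_{t+1}^j:=\hat n_t^j-\gamma\zeta_t\mathbf 1\{t\in I_j\}.$$
Finally, put $m_t:=\sum_j\chi_t^jP_jn_t^j$. This is a correction with $\Pi_t=P_{j(t)}$.

The noise $\zeta_t$ cancels in $w_{t+1}$. Thus $w_{t+1}$, $\mu_t$, and $\ell_{t+1}^j$ are determined before batch $t$ is drawn. Since $\gamma L\le1$ and $\delta_t^j\le2L$,
$$\|\hat n_t^j\|\le(1-\gamma\delta_t^j/2)\|n_t^j\|,\qquad \mathbb E\|n_t^j\|^2\le K\gamma^2s^2\le2r^2.\tag{6}$$
In particular, $\mathbb E\|m_t\|^2\le8r^2$.

**Step 2: one-step estimates.** Define
$$h_t:=\sum_j\Big(\frac\theta\gamma+\delta_t^j\Big)\|n_t^j\|,\qquad \varrho_t^j:=\chi_{t+1}^j\hat n_t^j-\chi_t^j(I-\gamma H_jP_j)n_t^j.$$
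Because $|\chi_{t+1}^j-\chi_t^j|\le\theta$, we have $\sum_j\|\varrho_t^j\|\le\gamma h_t$.

From $u_t=w_t+\sum_j\chi_t^j(I-P_j)n_t^j$ and $(I-P_j)H_jP_j=0$, we obtain $w_{t+1}-w_t=d_t-\sum_j(I-P_j)\varrho_t^j$. Therefore
$$[\![\mu]\!]/\gamma\le Y/\sqrt a+[\![h]\!].\tag{7}$$

Let $\bar H_t:=\int_0^1\nabla^2f(u_t+\lambda m_t)\,d\lambda$. Lemma 2(i) and (3) give
$$e_t=\sum_j\chi_t^j(\bar H_t-H_j)P_jn_t^j+\frac1\gamma\sum_jP_j\varrho_t^j-\frac{1-a}\gamma k_t.$$
Every point between $u_t$ and $y_t$ has the form $w_t+\sum_i\chi_t^i(I-\lambda P_i)n_t^i$ with $\lambda\in[0,1]$. It lies within $\ell_t^j+\sum_i\|n_t^i\|$ of $w_{jK}$. Hence
$$\|\bar H_t-H_j\|_{\rm op}\le\delta_t^j+\omega(\|n_t^{j'}\|),$$
where $j'$ is the other active index; the last term is absent if there is none. Comparing $\|n_t^j\|$ with $\|n_t^{j'}\|$ shows that $\omega(\|n_t^{j'}\|)\|n_t^j\|\le h_t$. Thus $\|e_t\|\le4h_t+\|k_t\|/\gamma$. By Lemma 4 and $\theta r/\gamma=\sqrt\theta\,s\le\Gamma$,
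$$[\![e]\!]\lesssim[\![h]\!]+\Gamma.\tag{8}$$

Next, let $j=j(t)$. The point $u_t+d_t=w_{t+1}+\sum_i\chi_{t+1}^i(I-P_i)\hat n_t^i$ lies within $\ell_{t+1}^j+\sum_i\|n_t^i\|$ of $w_{jK}$. The quadratic form of $H_j$ is nonpositive on the remaining noise $(I-P_j)\zeta_t$. Taylor's formula and subadditivity therefore give
$$Q_t\le\frac{\gamma^2}2U_t,\qquad U_t:=s^2\omega\Big(\ell_{t+1}^{j(t)}+\sum_i\|n_t^i\|\Big)+\tau.\tag{9}$$

Put $U:=\frac\gamma T\sum_{t<T}\mathbb EU_t$. By (6), the argument of $\omega$ in (9) has time-averaged expectation at most $K[\![\mu]\!]+2\sqrt2\,r$. The definition of $r$ gives
$$\gamma s^2\omega(r)=\sqrt\theta\,s\cdot r\omega(r)\le\Gamma^2,\qquad \frac{\gamma s^2}{\theta r}=\frac r\gamma.$$
Using the first inequality in (4) with $u=r$, we conclude that
$$U\lesssim\Gamma^2+\Gamma[\![\mu]\!]/\gamma.\tag{10}$$

**Step 3: the cost of damping.** Define
$$A^2:=\frac1T\sum_{t<T}\sum_j\mathbb E\big[\omega(\|n_t^j\|)^2\|n_t^j\|^2\big],\qquad B^2:=\frac1T\sum_{t<T}\sum_j\mathbb E\big[(\delta_t^j)^2\|n_t^j\|^2\big].$$
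Both are finite because $\omega$ is bounded.

Apply Lemma 3(iv), (ii), and (i) with $\ell=0$. By (6) and $\delta_t^j\ge\omega(\|n_t^j\|)$,
$$\mathbb E_t\Psi(n_{t+1}^j,0)\le\Psi(n_t^j,0)-\frac\gamma6\omega(\|n_t^j\|)^2\|n_t^j\|^2+\gamma^2\big(s^2\omega(\|n_t^j\|)+\tau\big)\mathbf 1\{t\in I_j\}.$$
Each potential starts at zero and stays nonnegative. Sum over the active times $t<T$ and then over $j$. Jensen's inequality and (6) give
$$A^2\le6\gamma\big(s^2\omega(\sqrt2\,r)+\tau\big)\lesssim\Gamma^2.$$

Now repeat the calculation with the path length as the second argument. Since $\ell_{t+1}^j=\ell_t^j+\mu_t$ is known before batch $t$, Lemma 3(iv), (iii), (ii), and (i) give
$$\mathbb E_t\Psi(n_{t+1}^j,\ell_{t+1}^j)\le\Psi(n_t^j,\ell_t^j)-\frac\gamma6(\delta_t^j)^2\|n_t^j\|^2+\mu_t\|n_t^j\|\omega(\|n_t^j\|)+\gamma^2U_t\mathbf 1\{t\in I_j\}.$$
Summing, then using Cauchy–Schwarz and (10), yields
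$$B^2\le6\big(\sqrt2\,A[\![\mu]\!]/\gamma+U\big)\lesssim\Gamma^2+\Gamma[\![\mu]\!]/\gamma.\tag{11}$$

**Step 4: conclusion.** By (6), $[\![h]\!]\le2\sqrt{2\theta}\,s+\sqrt2\,B$. Thus (7) and (11) imply
$$[\![h]\!]^2\lesssim\Gamma^2+\Gamma Y/\sqrt a+\Gamma[\![h]\!].$$
Young's inequality absorbs the last term. Substituting the resulting bound into (7)–(10) proves both claimed estimates. ∎

### A.4 Proof of Theorem 1

Let $J_t:=\|\nabla f(x_t)-\sum_iW_{i,t}\nabla f(y_i)\|$. We have
$$\sum_iW_{i,t}\nabla f(y_i)=(\mathcal A\nabla f(y))_t+(1-\theta)^{t+1}\nabla f(x_0),$$
and smoothness gives $\|\nabla f(x_0)\|^2\le2LF_0$. Lemma 4 therefore implies, for $1\le p\le2$,
$$[\![\nabla f(x)]\!]_p\lesssim Z+[\![J]\!]_p+\sqrt{LF_0}\Big(\frac{1-\theta}{\theta T}\Big)^{1/p}.\tag{12}$$

(i) Take $m_t=0$ and $\Pi_t=0$. Then $e_t=0$ and $Q_t\le L\gamma^2\sigma^2/(2b_t)$. Lemma 1 gives $[\![\nabla f(y)]\!]^2\le Y^2\lesssim\mathcal E_0$, so $Z^2\lesssim\mathcal E_0$. Also $J_t\le LS_t$, and
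$$\frac{LF_0}{\theta T}\le\frac{L\gamma}\theta\mathcal E_0\le\Big(1+\frac{L^2\eta\gamma}{\theta^2}\Big)\mathcal E_0.$$
The bound at $x_t$ follows from (12) and Lemma 4.

(ii) Use the correction of Proposition 1. Lemma 1 gives
$$Y^2\lesssim\frac{F_0}{\gamma T}+\frac{\Gamma^2}a+\frac{\Gamma Y}{a^{3/2}},$$
so $Y^2\lesssim\mathcal E$. Hence $Z\lesssim\sqrt{\mathcal E}$ and $[\![S]\!]\lesssim R$.

Expand $\nabla f(y_i)$ around $x_t$. The linear terms cancel because $\sum_iW_{i,t}(y_i-x_t)=0$. By (4),
$$J_t\le\sum_iW_{i,t}\|y_i-x_t\|\,\omega(\|y_i-x_t\|)\le2S_t\omega(S_t).$$
Another application of (4) gives
$$[\![J]\!]_1\le2\omega(R)\big([\![S]\!]+[\![S]\!]^2/R\big)\lesssim R\omega(R).$$
If $\omega(u)\le\rho u^\nu$ and $p(1+\nu)\le2$, then $[\![J]\!]_p\le2\rho[\![S]\!]^{1+\nu}\lesssim\rho R^{1+\nu}$. Substitute these bounds into (12). ∎

### A.5 Proof of Theorem 2: Upper Bounds

With $b=1$ and $c=\eta=N^{-1/2}$, Theorem 1(i) gives error $\lesssim_\beta N^{-1/4}$ at both points. This covers $y_t$ and the case $\alpha=4$.

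Suppose $\alpha<4$. Put $\varepsilon=N^{-1/\alpha}$, $b=1$, $c=\varepsilon^2$, and $\eta=\varepsilon^{\alpha-2}$. Since $1-\beta\le a\le1$, we have $\theta\asymp_\beta c$ and $\gamma\asymp_\beta\eta$.

Let $\nu':=\min\{\nu,2/p-1\}>0$. Assumption 2 holds with $\omega(u)=2\min\{1,u^{\nu'}\}$, and $p\le2/(1+\nu')$. The definition of $\alpha$ gives
$$(\alpha-3)(1+\nu')\ge1,\qquad(\alpha-2)(q-1)\ge2,\qquad\alpha-2\ge p.$$

First, $r\le\varepsilon^{\alpha-3}$, so $r\omega(r)\le2\varepsilon$. Next, put $\kappa:=\min\{\nu',q-2\}$. Then $\omega(u)\le2u^\kappa$, and the moment assumption gives
$$\gamma\tau\le2\gamma^{1+\kappa}\le2\varepsilon^{(\alpha-2)(1+\kappa)}\le2\varepsilon^2.$$
Also $F_0/(\gamma N)\lesssim_\beta\varepsilon^2$. Hence $\mathcal E\lesssim_\beta\varepsilon^2$ and $R\lesssim_\beta\varepsilon^{\alpha-3}$, so $R^{1+\nu'}\lesssim_\beta\varepsilon$. Finally, $(\theta N)^{-1/p}\le\varepsilon^{(\alpha-2)/p}\le\varepsilon$. Theorem 1(ii) gives $[\![\nabla f(x)]\!]_p\lesssim_\beta\varepsilon$. ∎

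### A.6 Proof of Theorem 2: Lower Bounds

Fix $\eta,c\in(0,1]$ and $b\le N$. Put $\bar\eta:=\eta/b$, so that $\eta T\le\bar\eta N$. Coordinate names and auxiliary symbols in this subsection are local to it.

**Conventions.** Every instance is $C^\infty$ and has additive, centered noise taking finitely many values with rational probabilities. It is therefore a uniformly sampled finite sum whose components differ by linear functions.

It suffices to bound the gap, the smoothness constants, and the noise norm by a common constant $C_0\ge1$. Indeed, we can build the instance for step size $\eta/C_0$ and divide all components by $C_0$. With step size $\eta$, the trajectory is then unchanged. Note also that bounded second and third derivatives make the Hessian $\nu$-Hölder for every $\nu\le1$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi(u):=\int_{-\infty}^u\psi(u'+3)\,du'$. Then $\Phi\ge0$, $\Phi(0)\le3$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-2,\infty)$.

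Unrolling Algorithm 1 gives
$$y_t=x_0-\eta\sum_{i<t}\pi_{t-i}g_i,\qquad x_t=x_0-\eta\sum_{i<t}\pi'_{t-i}g_i,\tag{13}$$
where $\pi_k=1-\beta(1-c)^k$ and $\pi'_k=1-(1-c)^k$. Both sequences are nondecreasing and lie in $[0,1]$, and $\pi_k\ge1-\beta$.

**Lemma 5.** Let $0<\varepsilon\le1$ and $\bar\eta\le1/(\varepsilon^2N)$. The noiseless problem $f(s)=\Phi(\varepsilon s)$, started at $0$, has gradient $\varepsilon$ at all $x_t$ and $y_t$ with $t<T$.

*Proof.* We have $0\le f'\le\varepsilon$. By (13), both sequences satisfy $\varepsilon s\ge-\eta\varepsilon^2T\ge-1$. ∎

**Lemma 6.** Let $f(w)=\lambda\|w\|^2/2$ on $\mathbb R^{N^2+1}$, with $\lambda>0$ and standard basis $\mathbf e_0,\dots,\mathbf e_{N^2}$. Let $x_0=2r\mathbf e_0$, and let the single-sample noise be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{N^2}\}$. With probability at least $1/2$, the following hold for all $t\le T$.

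(a) If $\lambda r^2\le(1-\beta)^2\bar\eta/8$, then $\|y_t\|\ge r$.

(b) If $\eta\lambda\le c$ and $\lambda r^2\le\bar\eta/400$, then $\|x_t\|\ge r$.

*Proof.* By a union bound, with probability at least $1/2$ no coordinate is sampled twice. On this event $x_0,\zeta_0,\dots,\zeta_{T-1}$ are orthogonal and $\|\zeta_i\|^2=1/b$.

By (13) and linearity, $y_t=A_tx_0-\eta\sum_{i<t}\phi_{t-i}\zeta_i$, where
$$A_t=1-\eta\lambda\sum_{i<t}\pi_{t-i}A_i,\qquad \phi_k=\pi_k-\eta\lambda\sum_{i=1}^{k-1}\pi_{k-i}\phi_i.$$
The coefficients $A'_t,\phi'_k$ of $x_t$ are given by the same right sides with $\pi'$ in place of $\pi$.

Let $k_0:=\lfloor1/(2\eta\lambda)\rfloor$. Induction and monotonicity of $\pi,\pi'$ give
$$A_t,A'_t\in[\tfrac12,1]\quad(t\le k_0),\qquad \phi_k\in[\tfrac12\pi_k,1],\quad\phi'_k\ge\tfrac12\pi'_k\quad(1\le k\le k_0+1).$$
Both claims follow for $t\le k_0$. For $t>k_0$, orthogonality gives
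$$\|y_t\|^2\ge\frac{\eta^2(k_0+1)(1-\beta)^2}{4b}\ge\frac{(1-\beta)^2\bar\eta}{8\lambda},$$
which proves (a).

If $\eta\lambda\le c$, then $\pi'_k\ge1-e^{-1/4}\ge1/5$ for $k\ge(k_0+1)/2$. Thus, for $t>k_0$,
$$\|x_t\|^2\ge\frac{\eta^2(k_0+1)}{200b}\ge\frac{\bar\eta}{400\lambda}.$$
This proves (b). ∎

**The gradient location.** Put $\varepsilon=N^{-1/4}$. If $\bar\eta\le\varepsilon^2$, apply Lemma 5. Otherwise apply Lemma 6(a) with $\lambda=1$ and $r=(1-\beta)\varepsilon/\sqrt8$. In both cases $\mathbb E\|\nabla f(y_t)\|\gtrsim_\beta\varepsilon$ for every $t<T$.

For the evaluation point, we prove one lower bound for each term of $\alpha$.

**The term $3+1/(1+\nu)$.** Define $\varepsilon$ by $N=\varepsilon^{-3-1/(1+\nu)}$. By Lemma 5, we may assume $\bar\eta>\varepsilon^{(2+\nu)/(1+\nu)}$. Take
$$r=(1-\beta)\varepsilon^{1/(1+\nu)}/\sqrt8,\qquad\lambda=r^\nu.$$
These satisfy the condition in Lemma 6(a). Add a noiseless coordinate $s$, started at zero, and set
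$$f(s,w)=\frac\lambda2(s^2+\|w\|^2)+r^{2+\nu}\vartheta(s/r,w/r),\qquad \vartheta(s,w)=s\,\psi(2-2s^2-2\|w\|^2).$$
The function $\vartheta$ and its first three derivatives are bounded independently of the dimension. So the gap and the smoothness constant are $O(1)$. At distance $u$, the Hessians differ by $O(r^\nu\min\{1,u/r\})=O(u^\nu)$.

The added term has zero gradient at distance at least $r$ from the origin. On the event of Lemma 6, induction shows that the trajectory equals the quadratic trajectory. In particular, every $x_t$ lies in $\{s=0\}$.

On this hyperplane, $\partial_sf=r^{1+\nu}$ when $\|w\|\le r/2$. Otherwise $\|\nabla_wf\|=\lambda\|w\|\ge r^{1+\nu}/2$. Hence $\mathbb E\|\nabla f(x_t)\|\ge r^{1+\nu}/4\gtrsim_\beta\varepsilon$ for every $t<T$.

**The term $2+2/(q-1)$.** Only finite $q$ needs consideration. Put
$$J:=\bar\eta N^{1/q},\qquad \varepsilon^2:=\tfrac12(1-\beta)N^{1/q-1}.$$
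Let $\varphi$ be even, with $\varphi(0)=0$ and $\varphi'(w)=\psi(w)\psi((1-\beta)J-w)$ for $w\ge0$. Its first three derivatives are $O(1)$. Moreover, $\varphi'$ vanishes at $0$ and on $\{|w|\ge(1-\beta)J\}$, and
$$\varphi(w)\ge\min\{|w|,(1-\beta)J\}-2.$$
Take $f(s,w)=\Phi(\varepsilon s+\varphi(w))$, started at the origin. Its gap and first three derivatives are $O(1)$. The noise acts on $w$. It equals each of $\pm N^{1/q}$ with probability $1/(2N)$ and is otherwise zero, so its $L^q$ norm is $1$.

Consider the event that exactly one sample has nonzero noise, at a step $i\le T/4$. Since $N/2\le bT\le N$, its probability is at least
$$\frac{bT}{4N}\Big(1-\frac1N\Big)^{N-1}\ge\frac1{8e}.$$
On this event, induction with (13) shows that the $w$-coordinate of $y_t$ is zero for $t\le i$. Afterwards it has magnitude $\pi_{t-i}J\ge(1-\beta)J$. Thus $\partial_wf(y_t)=0$ throughout.

For $t\ge T/2$ we have $t-i\ge t/2$, so $\pi'_{t-i}\ge\pi'_t/2$. Writing $x_t=(s,w)$ and using $0\le\partial_sf\le\varepsilon$ in (13), we get
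$$\varepsilon s+\varphi(w)\ge-\bar\eta N\varepsilon^2\pi'_t+\tfrac12(1-\beta)J\pi'_t-2=-2.$$
Therefore $\partial_sf(x_t)=\varepsilon$. The same holds at $t=0$. These times form at least half of $\{0,\dots,T-1\}$, so
$$[\![\nabla f(x)]\!]_p\ge[\![\nabla f(x)]\!]_1\gtrsim_\beta N^{-(q-1)/(2q)},$$
as required.

**The term $3+p/2$.** Define $\varepsilon$ by $N=\varepsilon^{-3-p/2}$. By Lemma 5, we may assume $\bar\eta>\varepsilon^{1+p/2}\ge\varepsilon^2$.

First suppose $c/b\ge(1-\beta)^2\varepsilon^2/4$. Take $\lambda=\min\{1,c/\eta\}$ and $r=(1-\beta)\varepsilon/(40\lambda)$. Since $\lambda\bar\eta=\min\{\bar\eta,c/b\}$, we have $\lambda r^2\le\bar\eta/400$, so the gap in Lemma 6 is at most $1$. Lemma 6(b) gives $\mathbb E\|\nabla f(x_t)\|\ge\lambda r/2\gtrsim_\beta\varepsilon$.

Now suppose $c/b<(1-\beta)^2\varepsilon^2/4$, and put $\ell:=\varepsilon^{p/2-1}\ge1$. Using $a\ge1-\beta$ and $\gamma\le1$, we obtain
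$$\frac{\ell\theta}\gamma\le\frac14,\qquad\theta\le\frac14,\qquad\frac\ell\theta\ge\varepsilon^pT.\tag{14}$$
We construct a noiseless problem with $\|\nabla f(x_t)\|\gtrsim1$ for all $t\le\ell/\theta$. By (14), this implies $[\![\nabla f(x)]\!]_p\gtrsim\varepsilon$.

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. We will make $y_t$ follow the helix $\Xi(s):=(s,e^{\mathrm is})$. Put
$$\kappa:=-\frac{\log(1-\theta)}\theta\in[1,2],\qquad B:=\frac\theta{1-(1-\theta)e^{-\mathrm i\theta}}.$$
The squared modulus of the last denominator is $\theta^2+2(1-\theta)(1-\cos\theta)\ge\frac{25}{16}\theta^2$. Hence $|B|\le4/5$. Define
$$P(s):=\Big(\theta(1-e^{-\kappa s}),\ B(1-e^{-\mathrm i\theta})(e^{\mathrm is}-e^{-\kappa s})\Big).$$
Direct substitution gives $P(0)=0$ and
$$P(s+\theta)=(1-\theta)P(s)+\theta\big(\Xi(s+\theta)-\Xi(s)\big).\tag{15}$$
Let
$$G(s)=(G_1(s),G_2(s)):=\frac{(1-a)P(s)-\Xi(s+\theta)+\Xi(s)}\gamma.$$
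On $[-1,\infty)$, the function $G$ and its first three derivatives are $O(\theta/\gamma)=O(1/\ell)$.

Use the cutoffs $\chi_1(s)=\psi(s+1)\psi(\ell+1-s)$ and $\chi_2(w)=\psi(3-|w|^2)$. On $\mathbb R\times\mathbb C\times\mathbb R\times\mathbb R$, define
$$\begin{aligned}f(s,w,z,u):={}&\int_0^s\chi_1(s')\langle G(s'),\Xi'(s')\rangle\,ds'+\chi_1(s)\chi_2(w)\langle G_2(s),w-e^{\mathrm is}\rangle\\&+\chi_2(w)(1-|w|^2)\sin z+\frac{u^2}2,\end{aligned}$$
and start at $(0,1,0,1)$. The gap and the second and third derivatives are $O(1)$.

At $(s,e^{\mathrm is},0,u)$ with $0\le s\le\ell$, the gradient is $(G_1(s),G_2(s),0,u)$. By Lemma 2 and (15), induction shows that the $(s,w,z)$-parts of $y_t$ and $v_t$ are $(\Xi(\theta t),0)$ and $(P(\theta t),0)$ for $t\le\ell/\theta$. By (1), the $z$-coordinate of $x_t$ is zero, and its $w$-coordinate is
$$Be^{\mathrm i\theta t}+(1-B)(1-\theta)^t.$$
For $3/\theta\le t\le\ell/\theta$, this has modulus at most $4/5+2e^{-3}<9/10$. Hence $\partial_zf(x_t)=1-|w|^2\ge0.19$.

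For $t\le3/\theta$ we use the decoupled $u$-coordinate, denoted by a superscript. We claim that $x^u_{t-1}>0$ and $y^u_t\ge-x^u_{t-1}$ for all $t$. This holds at $t=0$. If it holds at $t$, then $v^u_t\ge-2\theta x^u_{t-1}$, so $x^u_t\ge(1-2\theta)x^u_{t-1}>0$. Since $4\theta\le\gamma\le1$,
$$y^u_{t+1}=(1-\gamma)y^u_t+(1-a)v^u_t\ge-(1-\gamma+2\theta)x^u_{t-1}\ge-x^u_t.$$
This proves the claim. Consequently,
$$\partial_uf(x_t)=x_t^u\ge(1-2\theta)^t\ge e^{-12}\qquad(t\le3/\theta),$$
which completes the construction.

Taking the largest of the three lower bounds gives $\operatorname{Err}_x(N)\gtrsim_\beta N^{-1/\alpha}$. ∎
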